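# The Cost of Tracing Joint Causes and Causal Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Datta, Garg, Kaynar and Sharma define the *causal history* of an event as a set of graphs called causal slices. The history of an effect can be assembled from the histories of its immediate causes. We determine how far this recursion can be compressed when only a few marked events are of interest. Each variable of an acyclic model with $n$ variables computes a label from its own equation and its parents' labels. The label must tell, with error probability at most $1/n$, whether some slice of that variable contains the marked events and connects them as a given partial order requires. For bounded fan-in and variable names of $2\log n$ bits, we find the optimal label length for every fixed partial order: it is $\Theta(1)$, $\Theta(\log n)$ or $\Theta(n\log n)$. The last case, where forwarding the whole model is optimal up to a constant factor, already occurs for the question "did $A$ act through $B$, jointly with $C$?". In contrast, whether $k\ge3$ events acted jointly needs $\Theta(2^k\log n)$ bits when $n\ge k2^k$. The lower bounds use no unproved assumptions and hold for AND/OR circuits.

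## 1 Introduction

An investigator seldom wants every detail of why an outcome happened. The usual questions concern a few suspects: "Did these three faults bring the system down together?", or "Did the bad input act through the parser, jointly with the stale cache entry?".

Datta *et al.* [2016] give such questions a precise meaning. Formalizing an idea of Lewis [1986], they define a *causal slice* of an event as a minimal subgraph of the causal network that suffices to produce it. The *causal history* is the set of all slices. Events in one slice are joint causes, and the paths of the slice record which events acted through which. They prove that slices are closed under taking causes (their Theorem 11), and they bound the complexity of recognizing slices and histories (their Theorems 12 and 13). They leave two directions open: deriving explanations from parts of histories, and applying histories to debugging.

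**The problem.** A history can contain exponentially many slices, so a running system cannot pass it from cause to effect. One would like a stronger closure property, under which the part of a history that concerns a few marked events is computed from *short summaries* attached to the immediate causes. We call a rule for computing such summaries a *tracer*, and we call the summaries *labels*. Taint tracking is a familiar rule of this kind. We ask how long the labels must be.

**Contributions.** We consider acyclic models with at most $n$ variables, outcomes that are primitive events, and randomized tracers with error $1/n$. Variables have names in $\{1,\dots,n^2\}$. A question is a partial order on the marked events, which we call a *pattern*. Our main results are (a) a classification of all fixed patterns on models of bounded fan-in (Theorem 9):

| Pattern | Optimal label length |
|---|---|
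| a chain | $\Theta(1)$ |
| any other stack of antichains in which no two consecutive layers both have several events | $\Theta(\log n)$ |
| every other pattern | $\Theta(n\log n)$ |

and (b) the bound $\Theta(2^k\log n)$ for joint causation by $k\ge3$ events, when $n\ge k2^k$ (Theorem 10).

Datta *et al.* argue that an explanation should give paths as well as events. Our results measure the cost of that choice. For any fixed number of marked events, logarithmic labels can report exactly which combinations of them occur in slices. Reporting also which of them act through which takes $\Omega(n\log n)$ bits, already for two events (Corollary 16).

Two further results support this picture. For equations given as tables, joint causation by $k$ events is decidable in randomized time $2^k$ times a polynomial, whereas general patterns are W[1]-hard (Theorem 17). For a particular five-event pattern, a linear lower bound on labels holds even if the tracer is designed for a single model (Theorem 18).

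**Closely related work.** We know of no earlier bounds for this problem. Slices resemble the unambiguous proof trees of Calautti *et al.* [2023], for which provenance is NP-complete. Linear lower bounds are known for labels that answer ancestor queries about *arbitrary* pairs of vertices [Cohen *et al.*, 2002], whereas our questions name a constant number of events in advance. Section 4 compares these works with ours and credits the techniques we use.

## 2 Desiderata for a tracer

Two small circuits show what a label has to remember. In both, all inputs are 1. A slice that contains an AND gate then contains all its incoming edges. A slice that contains an OR gate contains exactly one.

**Example 1** (Shared alternatives)**.** Let $E_1\leftarrow A\vee C$, $E_2\leftarrow A\vee C$, $V\leftarrow E_1$ and $Y\leftarrow V\wedge W$. If $W\leftarrow E_2$, then some slice of $Y=1$ contains both $A$ and $C$. If $W\leftarrow E_1$, then none does, because a slice explains $E_1$ in only one way. Yet in both circuits the slices of $V$, and those of $W$, meet $\{A,C\}$ in exactly the sets $\{A\}$ and $\{C\}$. So the histories of the parents, restricted to the marked events, do not determine the restricted history of the child.

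**Example 2** (Competing routes)**.** Let $X_1\leftarrow A\vee C$, $X_2\leftarrow X_1\vee C$, $B\leftarrow X_2$ and $Y\leftarrow B\wedge X_1$. One slice of $Y=1$ contains $A$, $B$ and $C$. Another contains a path from $A$ to $B$. No slice does both, because the path from $A$ to $B$ occupies $X_1$. The answer changes if $Y$ reads a duplicate of $X_1$.

**Summary.** A tracer must detect when two explanations compete for an unmarked variable. It must do so without knowing which variables later parts of the model will read. We show that a short algebraic fingerprint detects the competition in Example 1, however large the model is. The competition in Example 2 forces the label of $B$ to remember a whole route.

## 3 Definitions and results

### 3.1 Model

A *model* has exogenous variables and finitely many endogenous variables. "Variable" means endogenous variable. Each variable $X$ has a finite range with at least two values and an equation $X\leftarrow F_X$. The endogenous arguments of $F_X$ are the *parents* of $X$, and their number is its *fan-in*. The *causal network* has an edge $W\rightsquigarrow X$ for each parent $W$ of $X$, and is acyclic. A *context* assigns values to the exogenous variables and so determines an *actual value* for each variable. Logarithms have base 2, and $[m]=\{1,\dots,m\}$.

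Fix a model and a context. A set $S$ of parents of $X$ is *sufficient* if $F_X$ becomes constant when the context and the actual values of $S$ are substituted. A *reason* for $X$ is an inclusion-minimal sufficient set. Every variable has a reason, since the set of all its parents is sufficient.

The following is Definition 5 of Datta *et al.*, specialized to the event that $Y$ takes its actual value.

**Definition 3** (Causal slice)**.** A subgraph $G$ of the causal network is a *slice of $Y$* if:

1. (**Outcome**) $Y$ is a vertex of $G$.
2. (**Sufficiency**) The in-neighbors in $G$ of each vertex of $G$ are sufficient for that vertex.
3. (**Minimality**) $G$ is minimal among subgraphs with these two properties.

A *selection* $\rho$ chooses a reason $\rho(X)$ for every variable $X$. Let $G_\rho$ be the graph with edges $W\rightsquigarrow X$ for $W\in\rho(X)$. Let $G_\rho(Y)$ be its restriction to the vertices that reach $Y$, including $Y$.

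**Lemma 4** (Slices are selections)**.** The slices of $Y$ are exactly the graphs $G_\rho(Y)$.

*Proof.* The graph $G_\rho(Y)$ satisfies Outcome and Sufficiency. Any subgraph satisfying both contains $Y$. Whenever it contains $X$, it contains all edges from $\rho(X)$ to $X$, because reasons are minimal. So it is all of $G_\rho(Y)$.

Conversely, let $G$ be a slice. The in-neighbors of each vertex form a reason, or an edge could be deleted. Every vertex reaches $Y$, or all vertices that do not could be deleted. Hence $G=G_\rho(Y)$ for any selection extending these reasons. □

Call an edge $W\rightsquigarrow X$ *live* if $W$ belongs to some reason for $X$. A path is live if all its edges are. Equivalently, it lies in some $G_\rho$.

Our lower bounds use *AND/OR models*. Their variables are Boolean. Each is either a *source*, which copies its own exogenous variable, or an AND or OR of one or two parents. Sources have value 1 unless stated otherwise. An AND with value 1 has the set of all its parents as its only reason. The reasons for an OR with value 1 are its individual parents with value 1. A wider AND or OR abbreviates a binary tree of new, unmarked variables. When the outcome has value 1, this replacement does not change which reachability relations among the original variables occur in slices.

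### 3.2 The definition of a tracer

**Definition 5** (Pattern)**.** A *pattern* $P$ is a strict partial order $<$ on a set $K$ of $k\ge1$ *marks*. In a marked model the marks are placed on distinct variables, with which we identify them. An unmarked variable $Y$ *realizes* $P$ if some slice of $Y$ contains $K$ and contains a path from $A$ to $B$ whenever $A<B$.

Incomparable marks are not constrained. In particular, an antichain asks whether the marked events are joint causes.

**Definition 6** (Tracer)**.** Consider marked models with at most $n$ variables, named by distinct integers in $[n^2]$. A *tracer* for $P$ of *length* $\ell$ assigns each variable $X$ a label in $\{0,1\}^\ell$. The label is a function of:

1. the name and mark (if any) of $X$, and its equation with the context substituted;
2. the names, marks, actual values and labels of its parents; and
3. a random string shared by all variables.

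The first bit of a label is its *verdict*. The tracer has *error* $\delta$ on a class of models if, for every model in the class, every context and every unmarked $Y$, the verdict at $Y$ correctly says whether $Y$ realizes $P$ with probability at least $1-\delta$.

A tracer may depend on $P$ and $n$, and its computing power is unlimited.

**Definition 7** (Funnel)**.** A pattern is a *funnel* if $K$ splits into nonempty layers $L_1,\dots,L_r$ such that $A<B$ exactly when $A$ lies in an earlier layer than $B$, and no two consecutive layers both have more than one element. It is a *chain* if every layer has one element.

**Example 8** (Small patterns)**.** Every antichain is a funnel. On three marks, the only pattern that is not a funnel is the one in Example 2, where $A<B$ and $C$ is incomparable to both. The pattern in which each of two marks lies below each of two others is not a funnel either.

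**Theorem 9** (Trichotomy)**.** Fix a pattern $P$ and an integer $d\ge2$. On models of fan-in at most $d$, the least length of a tracer for $P$ with error $1/n$ is

1. $\Theta(1)$ if $P$ is a chain;
2. $\Theta(\log n)$ if $P$ is a funnel but not a chain;
3. $\Theta(n\log n)$ if $P$ is not a funnel.

The upper bounds in cases 1 and 2 hold for unbounded fan-in. The lower bounds hold for AND/OR models. With error $1/3$, case 2 still requires $\Omega(\log n)$ bits and case 3 requires $\Omega(n)$ bits.

**Theorem 10** (Joint causes)**.** Let $k\ge3$ and $n\ge k2^k$. The least length $\ell$ of a tracer with error $1/n$ for the antichain on $k$ marks satisfies
$$2^{k-3}(\log n-5)\ \le\ \ell\ \le\ 2^{k}(2\log n+2).$$
The upper bound holds for all models and the lower bound for AND/OR models.

Section 3.3 proves the upper bounds and Section 3.4 the lower bounds.

### 3.3 Tracers with short labels

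We make explanations that compete for a variable cancel each other. Take an indeterminate $w_{X,S}$ for each reason $S$ for each variable $X$, and an indeterminate $e_{W,X}$ for each edge. To the ring of polynomials over $\mathbb F_2$ in these indeterminates, adjoin commuting symbols $z_A$ for $A\in K$, subject to $z_A^2=0$. Write $z^I=\prod_{A\in I}z_A$, and put $z_X=0$ for unmarked $X$. In topological order, define
$$N_X=\sum_{S\text{ a reason for }X} w_{X,S}\Big[(1+z_X)\prod_{W\in S}(1+e_{W,X}N_W)-1\Big].\tag{1}$$

**Lemma 11** (Cancellation)**.** Let $Y$ be any variable and let $\emptyset\ne I\subseteq K$. The coefficient of $z^I$ in $N_Y$ is a polynomial of degree less than $2n$. It is nonzero if and only if some slice of $Y$ contains $I$.

*Proof.* By induction, the coefficient of $z^\emptyset$ in every $N_X$ is zero. Squaring is additive in characteristic 2, so
$$N_X^2=0.\tag{2}$$

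An *option* at $X$ is a triple $(S,C,J)$, where $S$ is a reason for $X$, $C\subseteq S$, $J\subseteq\{X\}\cap K$, and $C\cup J\neq\emptyset$. Its weight is $w_{X,S}\,z^J\prod_{W\in C}e_{W,X}$. Expanding (1) expresses $N_X$ as the sum, over all options, of the weight times $\prod_{W\in C}N_W$.

For a set $U$ of variables, a *$U$-forest* is a set $T$ of variables with an option $(S_X,C_X,J_X)$ at each $X\in T$, such that $U$ and the sets $C_X$ are pairwise disjoint and have union $T$. Its weight is the product of the weights of its options. Every member of $T$ lies in $U$ or is an ancestor of a member of $U$. We claim that
$$\prod_{X\in U}N_X=\text{the sum of the weights of all $U$-forests}.\tag{3}$$

For $U=\emptyset$ both sides are 1. Otherwise, use induction on the position of the last member $X$ of $U$ in a topological order. Expand $N_X$. By (2), options for which $C$ meets $U\setminus\{X\}$ contribute zero. Every other option contributes its weight times $\prod_{W\in U'}N_W$, where $U'=(U\setminus\{X\})\cup C$. All members of $U'$ precede $X$, so the induction hypothesis applies, and no $U'$-forest contains $X$. Adding $X$ and its option to a $U'$-forest gives a $U$-forest. Each $U$-forest arises exactly once in this way. This proves (3).

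Take $U=\{Y\}$. The weight of a forest is a monomial from which $T$ and all the options can be read off, so different forests do not cancel. Its degree in the $w$'s and $e$'s is $2|T|-1$. It remains to show that a $\{Y\}$-forest with $\bigcup_X J_X=I$ exists exactly when some slice of $Y$ contains $I$.

Given such a forest, extend the reasons $S_X$ to a selection $\rho$. Then $G_\rho(Y)$ contains $T$, and hence $I$. Conversely, suppose that $G_\rho(Y)$ contains $I$. At each of its vertices other than $Y$, pick one outgoing edge of the slice. Let $T$ consist of the vertices on the resulting paths from $I$ to $Y$. For $X\in T$, put $S_X=\rho(X)$ and $J_X=\{X\}\cap I$, and let $C_X$ consist of the members of $T$ whose picked edge enters $X$. This is the required forest. □

For a funnel, consecutive layers can be tested separately.

**Lemma 12** (Gluing)**.** Let $P$ be a funnel with layers $L_1,\dots,L_r$. Let $Y$ be unmarked and put $L_{r+1}=\{Y\}$. Then $Y$ realizes $P$ if and only if, for all $i\le r$ and all $B\in L_{i+1}$, some slice of $B$ contains $L_i$.

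*Proof.* If $G_\rho(Y)$ realizes $P$, the slices $G_\rho(B)$ are as required.

For the converse, note that each member of a layer has a live path to each member of the next. So the layers appear in order in any topological order. Fix such an order, and cut it into blocks after each variable that forms a layer by itself. We choose a selection block by block, so that each member of a layer reaches each member of the next.

Consider the block ending at a one-element layer $\{B\}$. If this is the first layer, nothing is required. Otherwise let $L$ be the preceding layer, and take a selection $\rho$ with $L\subseteq G_\rho(B)$. On any path from $L$ to $B$, all vertices after the first lie in the block. If $|L|=1$ or $L=L_1$, it therefore suffices to use $\rho$ on the block.

In the remaining case, $L$ is preceded by a one-element layer $\{A\}$, and the block starts just after $A$. We must also make $A$ reach all of $L$. Let $R$ be the set of variables in the block that have a live path from $A$. Then $L\subseteq R$. Keep $\rho(X)$ whenever $X$ is reachable from $L$ by a path of positive length in $G_\rho$. This preserves the paths from $L$ to $B$, and each reason kept in the block meets $R$. For every other $X\in R$, select a reason that meets $R\cup\{A\}$. One exists by the definition of $R$.

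Now every member of $R$ has a selected parent in $R\cup\{A\}$. A backward walk along such parents must end at $A$. Hence $A$ reaches all of $L$. □

*Proof of the upper bounds in Theorems 9 and 10.* Evaluate (1) with the $w$'s and $e$'s replaced by independent uniform elements of $\mathbb F_{2^q}$. Each variable draws the elements belonging to its own reasons and incoming edges, and stores the $2^k-1$ coefficients of $N_X$. A nonzero polynomial of degree less than $2n$ vanishes at a random point with probability less than $2n/2^q$ [Schwartz, 1980; Zippel, 1979].

For an antichain, the verdict is whether the coefficient of $z^K$ is nonzero. By Lemma 11, the choice $q=\lceil\log 2n^2\rceil$ gives the upper bound of Theorem 10.

For a funnel, each marked $B\in L_{i+1}$ tests whether the coefficient of $z^{L_i}$ in $N_B$ is nonzero. Members of $L_1$ pass automatically. Each label also records which marks, among the variable and its ancestors, have passed. An unmarked $Y$ says yes if all marks have passed and the coefficient of $z^{L_r}$ in $N_Y$ is nonzero. There are at most $k+1$ tests. By Lemmas 11 and 12, $q=\lceil\log 2(k+1)n^2\rceil$ gives error at most $1/n$.

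For a chain $A_1<\dots<A_k$, store the largest $i$ such that a live path ending at $X$ visits $A_1,\dots,A_i$. To compute it, let $j$ be the largest number stored at the tail of a live edge into $X$, or 0 if there is none. Store $j+1$ if $X=A_{j+1}$, and $j$ otherwise. The verdict is whether the stored number is $k$.

For any other pattern, store the names, marks and reasons of $X$ and all its ancestors. For bounded fan-in this takes $O(n\log n)$ bits, and it determines the history by Lemma 4. □

### 3.4 Lower bounds

We use the augmented indexing problem [Miltersen *et al.*, 1998; Jayram and Woodruff, 2013]. The bounds we need are known, and we include a proof to fix the constants.

**Lemma 13** (Augmented indexing)**.** Alice holds $\sigma\in[m]^t$. Bob holds $i\in[t]$, the prefix $\sigma_1,\dots,\sigma_{i-1}$, and $\tau\in[m]$. They share a random string. Alice sends $\ell$ bits, and Bob decides whether $\sigma_i=\tau$.

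(a) If the error is at most $1/m$ on every input, then $\ell\ge t(\log m-3)$.

(b) If $m=2$ and the error is at most $1/3$ on every input, then $\ell\ge t/13$.

*Proof.* Let $\sigma$ be uniform. Let $h_i$ be the entropy of $\sigma_i$ given the message, the random string and the prefix. The chain rule gives $\ell\ge\sum_i(\log m-h_i)$.

For (a), these data determine the set $L$ of values $\tau$ for which Bob answers "equal". We have $\Pr[\sigma_i\notin L]\le1/m$ and $\mathbb E|L\setminus\{\sigma_i\}|\le1$. Conditioning on whether $\sigma_i\in L$ and applying Jensen's inequality gives
$$h_i\le 1+\frac{\log m}{m}+\mathbb E\log\big(1+|L\setminus\{\sigma_i\}|\big)\le3.$$
For (b), Fano's inequality bounds $h_i$ by the binary entropy of $1/3$, which is less than $12/13$. □

Let $\hat P$ be $P$ with a new greatest element $Y$. An element $B$ *covers* $A$ if $A<B$ and nothing lies strictly between them. Every mark has at least one cover in $\hat P$.

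**Lemma 14** (Obstruction)**.** If $P$ is not a funnel, there are incomparable marks $A,C$ and distinct elements $B,D$ of $\hat P$ such that $B$ covers $A$ and $D$ covers $C$.

*Proof.* Suppose there are none. Then any two incomparable marks each have exactly one cover, and it is the same for both.

The relation "equal or incomparable" is then transitive. Indeed, suppose that $A$ and $A'$ are both incomparable to $C$. They have a common cover $B$, so $A<A'$ would give $A<A'<B$, a contradiction.

Marks in different classes of this relation are comparable. If $A<A'$ and $C$ is incomparable to $A$, then $C<A'$, since otherwise $A<A'<C$. The same argument applies when $A'$ is replaced by another member of its class. So the classes form linearly ordered layers. Each member of a layer is covered by every member of the next. A layer with several members can therefore be followed only by a one-element layer, and $P$ is a funnel. □

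We now plant a small circuit inside an arbitrary pattern. Let $A,C$ be incomparable marks with covers $B,D$, which may be equal. A *switch* is an acyclic collection of unmarked OR variables whose parents are $A$, $C$ or other variables of the switch. It has two distinct output variables $V$ and $W$. Under a selection, following selected parents backward from a switch variable $X$ leads to exactly one of $A$ and $C$. We call that variable the *origin* $o(X)$.

Build a model with one variable for each element of $\hat P$. Minimal elements are sources, and every other element is the AND of the elements it covers. Then add the switch, replace $A$ by $V$ in the equation of $B$, and replace $C$ by $W$ in the equation of $D$. Neither $B$ nor $D$ lies at or below $A$ or $C$. So the model is acyclic, and neither of $A,C$ is an ancestor of the other. All actual values are 1.

**Lemma 15** (Switch)**.** In this model, $Y$ realizes $P$ if and only if some selection has $(o(V),o(W))=(A,C)$, or $B=D$ and some selection has $(o(V),o(W))=(C,A)$.

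*Proof.* Fix a selection $\rho$. Among the elements of $\hat P$, reachability in $G_\rho$ is reachability in the following graph $H$. Take the covering graph of $\hat P$, replace $A\rightsquigarrow B$ by $o(V)\rightsquigarrow B$, and replace $C\rightsquigarrow D$ by $o(W)\rightsquigarrow D$. In the cases listed, $H$ is the covering graph itself, so $P$ is realized.

Conversely, suppose that $G_\rho(Y)$ realizes $P$ and that $o(V)=C$. There is a path from $A$ to $B$ in $H$. It avoids $C$, so it avoids the edge $o(V)\rightsquigarrow B$. It cannot consist only of unchanged edges, because $B$ covers $A$. So it uses $o(W)\rightsquigarrow D$. This forces $o(W)=A$, and the rest of the path shows $D\le B$.

Symmetrically, $o(W)=A$ forces $o(V)=C$ and $B\le D$. Hence the origins are $(A,C)$, or they are $(C,A)$ and $B=D$. □

In the next two proofs, the variables outside the switch number $O(1)$. Variables whose names are not specified have fixed names in $[n]$.

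*Proof of the lower bounds in Theorem 9, case 3.* Choose $A,C$ and $B\ne D$ by Lemma 14. Let $t=n-O(1)$ and $m\in\{2,n\}$. Given an input of Lemma 13, build the following switch.

Put $X_0=A$. For $j\in[t]$, let $X_j$ have name $jn+\sigma_j$ and equation
$$X_j\leftarrow X_{j-1}\vee C.$$
Let $Z$ be the variable with name $in+\tau$ and equation $X_{i-1}\vee C$. Thus $Z$ is $X_i$ if $\tau=\sigma_i$, and is a new variable otherwise. Finally, put $V\leftarrow X_t$ and $W\leftarrow Z$.

We have $o(V)=A$ exactly when every $X_j$ selects $X_{j-1}$. If $Z=X_i$, this forces $o(W)=A$. If $Z\neq X_i$, then $Z$ is still free to select $C$. By Lemma 15, $Y$ realizes $P$ exactly when $\sigma_i\ne\tau$.

A tracer now gives a protocol. The ancestors of $V$ do not depend on $i$ or $\tau$, so Alice can compute the label of $V$ and send it. Bob knows the prefix, so he can compute the labels of $A$, $C$ and $X_1,\dots,X_{i-1}$. He can also compute those of $Z$ and $W$, because the data listed in Definition 6 are known to him whether or not $Z=X_i$. With Alice's message he computes all labels outside the switch, including the verdict at $Y$.

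Lemma 13(a) with $m=n$ gives $\ell\ge(1-o(1))\,n\log n$ for error $1/n$. Lemma 13(b) gives $\ell=\Omega(n)$ for error $1/3$. □

*Proof of the lower bound in Theorem 9, case 2.* It suffices to treat error $1/3$. Choose incomparable marks $A,C$ and covers $B,D$. Put $r=\lfloor n/6\rfloor$, $V_0=A$ and $W_0=C$.

The switch has $r$ stages, with stage $j$ determined by $p_j,q_j\in[n]$. The stage contains variables named $jn+p_j$ and $jn+q_j$, each with equation $V_{j-1}\vee W_{j-1}$. They are a single variable if $p_j=q_j$. The variable $V_j$ copies the first and $W_j$ copies the second. The outputs are $V_r$ and $W_r$. The model has at most $4r+O(1)\le n$ variables.

If $p_j\ne q_j$ for all $j$, the outputs can have origins $(A,C)$. If $p_j=q_j$ for some $j$, they always have the same origin. By Lemma 15, $Y$ realizes $P$ exactly in the first case.

Under the distribution $\mathcal D_0$, all $p_j,q_j$ are independent and uniform. The distribution $\mathcal D_1$ is the same, except that $q_j$ is set to $p_j$ at one uniformly chosen stage. The verdict is yes with probability at least $2/3-r/n\ge1/2$ under $\mathcal D_0$, and at most $1/3$ under $\mathcal D_1$. Fix a random string for which these probabilities differ by at least $1/6$.

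Let $s_j$ be the pair of labels of $V_j$ and $W_j$. The verdict is a function of $s_r$. Given $s_{j-1}$, we have $s_j=(f(p_j),g(q_j))$ for some functions $f,g:[n]\to\{0,1\}^\ell$. For uniform $p$, let $\pi$ be the distribution of $(f(p),g(p))$, and let $\mu,\nu$ be its marginals. When $s_j=(\alpha,\beta)$, define
$$\Lambda_j=\frac{\pi(\alpha,\beta)}{\mu(\alpha)\nu(\beta)}.$$
The likelihood ratio of $\mathcal D_1$ to $\mathcal D_0$ for the sequence $(s_1,\dots,s_r)$ is $\Lambda=\frac1r\sum_j\Lambda_j$.

Under $\mathcal D_0$, conditionally on $s_1,\dots,s_{j-1}$, the variable $\Lambda_j$ has mean 1. Its conditional second moment, with sums over the support of $\pi$, is
$$\sum_{\alpha,\beta}\frac{\pi(\alpha,\beta)^2}{\mu(\alpha)\nu(\beta)}\le\sum_{\alpha,\beta}\frac{\pi(\alpha,\beta)}{\mu(\alpha)}\le2^\ell.$$
So the $\Lambda_j$ are uncorrelated, and $\Lambda$ has variance at most $2^\ell/r$. The total variation distance between the two distributions of the sequence is $\frac12\mathbb E|\Lambda-1|\le\frac12\sqrt{2^\ell/r}$. This distance is at least $1/6$. Hence $2^\ell\ge r/9$, and $\ell\ge\log n-O(1)$. □

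Case 1 needs at least the verdict bit, so Theorem 9 is proved.

*Proof of the lower bound in Theorem 10.* Write $K=K_0\cup\{A,C,D\}$ with $|K_0|=k-3$. All marks are sources. Put $t=2^{k-3}$ and $m=\lfloor n/2\rfloor$. List the subsets of $K_0$ as $I_1,\dots,I_t$ in order of nonincreasing size. Given an input of Lemma 13, put $X_0=D$ and
$$\begin{aligned}
E_p&\leftarrow A\vee C &&(p\in[m]),\\
O_j&\leftarrow E_{\sigma_j}\wedge\textstyle\bigwedge I_j,\qquad X_j\leftarrow X_{j-1}\vee O_j &&(j\in[t]),\\
Y&\leftarrow X_t\wedge X_{i-1}\wedge E_\tau\wedge\textstyle\bigwedge(K_0\setminus I_i).
\end{aligned}$$
After wide gates are split, there are at most $m+2k+(k-1)t\le n$ variables. Their names are fixed in advance, with a separate range reserved for the tree of $Y$. We claim that some slice of $Y$ contains $K$ exactly when $\sigma_i\ne\tau$.

Suppose $\sigma_i\ne\tau$. Let $X_i$ select $O_i$, and let every other $X_j$ select $X_{j-1}$. Let $E_{\sigma_i}$ select $A$ and $E_\tau$ select $C$. The resulting slice contains $K$.

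Conversely, suppose a slice contains $K$. Its path from $D$ to $Y$ begins with $X_0,\dots,X_{i-1}$, so it contains no $O_j$ with $j<i$. If it contains $O_j$ with $j\ge i$, then it contains the path $O_j,X_j,\dots,X_t$, which excludes every later $O_{j'}$. So it contains at most one $O_j$. To contain both $A$ and $C$, it needs two distinct variables $E_p$. It therefore contains exactly one $O_j$, with $j\ge i$ and $\sigma_j\neq\tau$. The marks in $I_i$ can enter only through $O_j$, so $I_i\subseteq I_j$. Since $|I_j|\le|I_i|$, we get $j=i$. This proves the claim.

Alice sends the label of $X_t$. Bob computes the label of $X_{i-1}$ from his prefix, and then the verdict at $Y$. Lemma 13(a) gives $\ell\ge t(\log m-3)\ge2^{k-3}(\log n-5)$. □

### 3.5 Consequences and computational complexity

A label may be asked to report more than one bit. The *trace* of a slice is the set of marks it contains. Its *ordered trace* is that set, ordered by reachability in the slice.

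**Corollary 16** (Events versus paths)**.** On all models, labels of $O(3^k(k+\log n))$ bits suffice to report the set of traces of all slices of a variable, with error $1/n$. Reporting the set of ordered traces with error $1/n$ requires $(1-o(1))\,n\log n$ bits, even for $k=2$ on AND/OR models.

*Proof.* Fix $I\subseteq K$. Call $X$ *viable* if $X\notin K\setminus I$ and some reason for $X$ consists of viable variables. One bit per label computes this recursively. The slices that avoid $K\setminus I$ are exactly those built from viable variables and from reasons consisting of viable variables.

The proof of Lemma 11 applies unchanged to these variables and reasons, with mark set $I$. So $I$ is a trace exactly when $Y$ is viable and either $I$ is empty or the resulting coefficient of $z^I$ is nonzero. Running this test for all $I$ takes at most $\sum_I2^{|I|}=3^k$ field elements. A field of size at least $2^{k+1}n^2$ makes the total error at most $1/n$.

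For the lower bound, use the construction for case 3 of Theorem 9 with the pattern of Example 2. There $B\leftarrow V$ and $Y\leftarrow B\wedge W$. Mark only $B$ and $C$. A slice contains $C$ but no path from $C$ to $B$ exactly when $(o(V),o(W))=(A,C)$. So the ordered traces reveal whether $\sigma_i\ne\tau$, and the same protocol applies. □

There is a corresponding contrast in running time when the whole model is available.

**Theorem 17.** Let the input consist of a marked model with equations given as tables, a context, a pattern on $k$ marks, and an unmarked variable $Y$. Consider deciding whether $Y$ realizes the pattern.

1. For antichains, the problem is NP-complete. It has a randomized algorithm with one-sided error whose running time is $2^k$ times a polynomial in the input size.
2. For general patterns, it is W[1]-hard with parameter $k$.

Both hardness results hold for AND/OR models.

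*Proof.* A table with $d$ parents has at least $2^d$ rows, so all reasons can be listed in polynomial time. A selection is then an NP certificate. For the algorithm, evaluate (1) at a random point. Each multiplication is a subset convolution, which takes $O(2^kk^2)$ field operations [Björklund *et al.*, 2007].

For NP-hardness, take a CNF formula and create a marked source for each clause. For each literal, create the AND of the clauses it satisfies, or an unmarked source if there are none. For each propositional variable, create the OR of its two literals. Let $Y$ be the AND of these ORs. A slice containing all marks corresponds to a satisfying assignment.

For part 2, we reduce from finding edge-disjoint paths between $h$ pairs $(s_i,t_i)$ in a directed acyclic graph. This problem is W[1]-hard with parameter $h$ [Slivkins, 2010]. We may assume that $s_i\ne t_i$, that $s_i$ reaches $t_i$, and that every edge is reachable from some $s_i$.

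Create sources $A_1,\dots,A_h$. For each edge $e$ with tail $v$, let $X_e$ be the OR of all $X_f$ with $f$ entering $v$ and all $A_i$ with $s_i=v$. Let $B_i$ be the OR of all $X_f$ with $f$ entering $t_i$, and let $Y\leftarrow\bigwedge_iB_i$. The pattern has the relations $A_i<B_i$. Under a selection, each $X_e$ leads back to exactly one source. So paths from $A_i$ to $B_i$ in one slice give edge-disjoint paths in the graph. Conversely, edge-disjoint paths prescribe reasons without conflict. □

### 3.6 Handling a known model

The lower bounds above vary the network. One might hope to avoid long labels by designing a tracer for one system, so that only the context is unknown. For a five-event pattern, linear labels remain necessary.

**Theorem 18** (One model)**.** Let $P$ have marks $A,A',B,C,C'$ and only the relations $A<B$ and $A'<B$. For every $t$ there is an AND/OR model with $O(t)$ variables such that any tracer for $P$ with error $1/3$ on this one model has length at least $t/13$.

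*Proof.* The sources are $A,A',C,C'$ and $S_j,T_j$ for $j\in[t]$. Put $X_0=C$, $X'_0=C'$ and
$$\begin{aligned}
X_j&\leftarrow X_{j-1}\vee A,\qquad X'_j\leftarrow X'_{j-1}\vee A'\qquad(j\in[t]),\\
B&\leftarrow A\vee\textstyle\bigvee_{j}\,(S_j\wedge X_j\wedge X'_{t+1-j}),\\
Y&\leftarrow B\wedge\textstyle\bigvee_{j}\,(T_j\wedge X_{j-1}\wedge X'_{t-j}).
\end{aligned}$$
Given $\sigma\in\{0,1\}^t$ and $i\in[t]$, use the context with $A=A'=C=C'=1$, with $S_j=\sigma_j$, and with $T_j=1$ only for $j=i$. Then $B=Y=1$.

Suppose a slice realizes $P$. For $A'$ to reach $B$, the variable $B$ must select a term $j$ with $\sigma_j=1$. The variables $X_j$ and $X'_{t+1-j}$ must have origins $A$ and $A'$. So $C$ can enter the slice only through $X_{i-1}$. Then $X_1,\dots,X_{i-1}$ all have origin $C$, which gives $j\ge i$. The same argument for $C'$ gives $t+1-j>t-i$. Hence $j=i$ and $\sigma_i=1$.

Conversely, suppose $\sigma_i=1$. Let $B$ select term $i$, let $X_i$ select $A$, and let $X'_{t+1-i}$ select $A'$. Let all other $X_j$ and $X'_j$ select their predecessors. This slice realizes $P$.

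The label of $B$ does not depend on $i$, and Alice sends it. The label of the other parent of $Y$ does not depend on $\sigma$, so Bob can compute the verdict and learn $\sigma_i$. Lemma 13(b) gives the bound. □

## 4 Relationship with other approaches

**Causal histories and actual causes.** The definitions of slice and history are due to Datta *et al.* [2016]. Lemma 4 makes explicit their reading of a slice as a recursive NESS test. Their complexity theorems concern checking a slice or history that is given in full, while we ask whether a slice with prescribed features exists. The complexity of Halpern–Pearl causes [Eiter and Lukasiewicz, 2002; Aleksandrowicz *et al.*, 2017] and their enumeration [Woydt *et al.*, 2026] concern a different definition.

**Provenance.** Provenance semirings [Green *et al.*, 2007] also propagate annotations from inputs to outputs. They allow one fact to be derived in two different ways within a proof, so annotating the inputs does not distinguish the circuits of Example 1. Calautti *et al.* [2023] discuss essentially that example and introduce unambiguous proof trees to exclude it. They show that the resulting provenance problem is NP-complete for Datalog. The NP-hardness in Theorem 17 is an elementary result in the same spirit. Lemma 11 shows that, in acyclic models, the restriction to one explanation per event can still be enforced by local arithmetic.

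**Persistent labels.** Cohen *et al.* [2002] prove that ancestor labels assigned during the growth of a tree can require linear length. Bao *et al.* [2011] study such labels for workflow executions. In our setting, ancestry among the marks costs only a constant number of bits. The switch for case 3 of Theorem 9 borrows the idea behind the tree bound. It shows that every pattern other than a funnel implicitly asks an ancestor question about an *unmarked* variable.

**Algebraic methods.** Cancellation of intersecting paths goes back to Lindström [1973] and Gessel and Viennot [1985]. Forwarding random linear combinations is the idea of random network coding [Ho *et al.*, 2006]. Algebras of characteristic 2 in which squares vanish underlie the parameterized algorithms of Koutis [2008] and Williams [2009]. Equation (1) combines these ideas for branching explanations. For disjoint paths with prescribed endpoints in acyclic graphs, the classical method is the pebbling algorithm of Fortune *et al.* [1980], whose exponent grows with the number of paths.

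## 5 Conclusion and future work

For primitive outcomes in acyclic models of bounded fan-in, we have determined the optimal length of a tracer with error $1/n$ for every fixed pattern. Short labels exist exactly for funnels, which include all questions of joint causation. For every other pattern, forwarding the ancestor model is optimal up to a constant factor.

Three questions remain open. Our logarithmic tracers are randomized, and we do not know whether deterministic ones exist. The factor $\log n$ in case 3 of Theorem 9 uses both the small error and the range of names, so for error $1/3$ the length is only known to lie between $\Omega(n)$ and $O(n\log n)$. Finally, the exponential dependence on $k$ needed to report all traces lies between $2^k$ and $3^k$.

## References

[Aleksandrowicz *et al.*, 2017] G. Aleksandrowicz, H. Chockler, J. Y. Halpern, and A. Ivrii. The computational complexity of structure-based causality. *Journal of Artificial Intelligence Research*, 58, 2017.

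[Bao *et al.*, 2011] Z. Bao, S. B. Davidson, and T. Milo. Labeling recursive workflow executions on-the-fly. In *SIGMOD*, 2011.

[Björklund *et al.*, 2007] A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. Fourier meets Möbius: Fast subset convolution. In *STOC*, 2007.

[Calautti *et al.*, 2023] M. Calautti, E. Livshits, A. Pieris, and M. Schneider. The complexity of why-provenance for Datalog queries. arXiv:2303.12773, 2023.

[Cohen *et al.*, 2002] E. Cohen, H. Kaplan, and T. Milo. Labeling dynamic XML trees. In *PODS*, 2002.

[Datta *et al.*, 2016] A. Datta, D. Garg, D. Kaynar, and D. Sharma. Tracing actual causes. Technical Report CMU-CyLab-16-004, Carnegie Mellon University, 2016.

[Eiter and Lukasiewicz, 2002] T. Eiter and T. Lukasiewicz. Complexity results for structure-based causality. *Artificial Intelligence*, 142(1), 2002.

[Fortune *et al.*, 1980] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2), 1980.

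[Gessel and Viennot, 1985] I. Gessel and G. Viennot. Binomial determinants, paths, and hook length formulae. *Advances in Mathematics*, 58(3), 1985.

[Green *et al.*, 2007] T. J. Green, G. Karvounarakis, and V. Tannen. Provenance semirings. In *PODS*, 2007.

[Ho *et al.*, 2006] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong. A random linear network coding approach to multicast. *IEEE Transactions on Information Theory*, 52(10), 2006.

[Jayram and Woodruff, 2013] T. S. Jayram and D. P. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Transactions on Algorithms*, 9(3), 2013.

[Koutis, 2008] I. Koutis. Faster algebraic algorithms for path and packing problems. In *ICALP*, 2008.

[Lewis, 1986] D. Lewis. Causal explanation. In *Philosophical Papers, Vol. II*. Oxford University Press, 1986.

[Lindström, 1973] B. Lindström. On the vector representations of induced matroids. *Bulletin of the London Mathematical Society*, 5, 1973.

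[Miltersen *et al.*, 1998] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.

[Schwartz, 1980] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4), 1980.

[Slivkins, 2010] A. Slivkins. Parameterized tractability of edge-disjoint paths on directed acyclic graphs. *SIAM Journal on Discrete Mathematics*, 24(1), 2010.

[Williams, 2009] R. Williams. Finding paths of length $k$ in $O^*(2^k)$ time. *Information Processing Letters*, 109(6), 2009.

[Woydt *et al.*, 2026] T. Woydt, M. Zečević, K. Kersting, and M. Willig. Tracing actual causes with counterfactual witness maps. arXiv:2611.17937, 2026.

[Zippel, 1979] R. Zippel. Probabilistic algorithms for sparse polynomials. In *EUROSAM*, 1979.
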